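# Cost Arithmetic Governs the Minimax Regret of Budget-Limited Bandits with Narrow Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In a budget-limited multi-armed bandit (MAB), the best policy for known means solves an integer knapsack problem. Existing analyses replace this problem by its fractional relaxation and pay an additive constant. We show that this constant hides a real obstacle to learning.

Suppose that $K$ arms have costs in $[1,\kappa]$, and that each arm's rewards lie in a known subinterval of $[0,1]$ of length $\varepsilon$. In the worst case over these intervals and over budgets in $[B,B+\kappa]$, the minimax regret is of order $\varepsilon\min\{B,\sqrt{KB}+D\}$. Here $D$ is the size of the denominators needed to bracket every cost ratio to within $\varepsilon$. The bounds match up to a factor depending on $K$ and $\kappa$, and on $\kappa$ alone if all cost ratios are irrational. Hence, in units of $\varepsilon$ and for the worst $\varepsilon$, the regret is $\Theta(\sqrt B)$ if all cost ratios are rational and $\Theta(B)$ otherwise.

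We also show that the greedy knapsack step of the KUBE policy never lowers its leading regret constant, and can raise it when two arms tie.

## 1 Introduction

An agent facing a standard MAB pulls one of $K$ arms in each of $T$ steps, and learns the arms' mean rewards as it goes. Its regret depends on the spread of the rewards, and not on their level. If each arm's rewards lie in a known interval of length $\varepsilon$, then regret $O(\varepsilon\sqrt{KT})$ is achievable wherever the intervals are placed.

Tran-Thanh et al. (2010) introduced the *budget-limited MAB*, in which each arm has a cost and one budget pays for all pulls. The benchmark is then the optimum of an unbounded knapsack problem. Tran-Thanh et al. (2012) gave logarithmic regret bounds for two policies: KUBE, which solves a knapsack problem greedily at every step, and fractional KUBE, which solves its relaxation. KUBE did better in their experiments but had the worse bound, and they left tighter bounds as an open problem.

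Their analysis compares both policies with the fractional optimum, at the price of an additive constant. Later work also uses a relaxation or the best single arm (Badanidiyuru et al., 2013; Xia et al., 2015). For small noise, the closest result is that of Cayci et al. (2020). Their logarithmic term shrinks with the variance, and has an asymptotic lower bound of the same order for Gaussian arms, but an $O(1)$ remainder stays. To our knowledge, no earlier lower bound for this model uses the integrality of the knapsack. Rangi et al. (2019) show that a single pull can be ruinous, but they use an adversary who sets very large costs.

We show that integrality alone can make exploration expensive. One exploratory pull may destroy a perfect packing of the budget, and the price of repairing it depends on how well the cost ratios are approximated by fractions. This price is at most the reward of one pull, so it is of lower order when $\varepsilon$ is fixed and $B\to\infty$. However, it can exceed the statistical term $\varepsilon\sqrt{KB}$ by an arbitrarily large factor.

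Our contributions are as follows. The first two concern the worst budget in $[B,B+\kappa]$.

- We determine the minimax regret for every cost vector, up to the factors stated in the abstract. For costs $(1,\sqrt2)$ it is of order $\min\{\varepsilon B,\ \varepsilon\sqrt B+\sqrt\varepsilon\}$. The arithmetic part of the lower bound holds even for deterministic rewards.
- We do the same, for large enough budgets, when the intervals' left endpoints are proportional to the costs. For almost all costs, the arithmetic term is then $\varepsilon^{1-1/K+o(1)}$.
- We show that KUBE's leading regret constant is never smaller than that of fractional KUBE, and is strictly larger on an instance with two tied arms.

The offline ingredients have a long history. Gomory (1969) studied integer programs through residues, Kannan (1992) linked knapsacks to covering radii, and Aliev et al. (2016) used this link to bound integrality gaps. Smallest denominators in short intervals are studied by Chen and Haynes (2023) and Marklof (2023). An integrality gap does not itself imply regret, since the benchmark suffers from it too. What is new here is that these quantities bound the regret from below.

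Section 2 describes the model and Section 3 our policy. Section 4 proves the minimax bounds. Section 5 compares KUBE with fractional KUBE, and Section 6 concludes.

## 2 Model Description

There are $K\ge2$ arms with known costs $c_i$, scaled so that $\min_ic_i=1$. Let $\kappa=\max_ic_i$. The agent also knows a width $\varepsilon\in(0,1/2]$ and offsets $a\in[0,1-\varepsilon]^K$. The rewards of arm $i$ are independent draws from an unknown distribution on $[a_i,a_i+\varepsilon]$ with mean $\mu_i$.

A *packing* of a budget $b$ is a vector $n$ of non-negative integers with $c\cdot n\le b$. Its *waste* is $b-c\cdot n$. A policy may randomise and may stop at any time, but its vector $N$ of pull counts must be a packing. Its regret is
$$R=\mathrm{OPT}(b)-\mathbf E[\mu\cdot N],\qquad \mathrm{OPT}(b)=\max_{n\text{ a packing of }b}\mu\cdot n .$$
Let $V(b,a)$ be the infimum over policies of the supremum of $R$ over reward distributions. We study
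$$W(B)=\sup_{b\in[B,B+\kappa]}\ \sup_aV(b,a).$$
The window $[B,B+\kappa]$ contains a multiple of every cost, and our lower bounds use only such budgets.

Call $\mu_i/c_i$ the *density* of arm $i$. Let $\rho^*\le1$ be the largest density, and let $g_j=\rho^*c_j-\mu_j\ge0$. The *loss* of a packing is
$$\ell_b(n)=\rho^*b-\mu\cdot n=g\cdot n+\rho^*(b-c\cdot n).$$
The *integrality gap* is $\gamma(b)=\min_n\ell_b(n)\le1$. Thus
$$R=\mathbf E[\ell_b(N)]-\gamma(b).\tag{1}$$
We write $\lesssim$ and $\gtrsim$ for inequalities up to factors that depend only on $\kappa$.

## 3 The Algorithm

### 3.1 Cost Ratios and Farey Neighbours

For $\alpha\ge1$, let $D_\varepsilon(\alpha)$ be the least $M\ge1$ for which there are fractions $x\le\alpha\le y$ with denominators at most $M$ and $y-x\le\varepsilon$. We allow $x=y$. Define
$$D=\max\{D_\varepsilon(c_j/c_i):\ i\ne j,\ c_j\ge c_i\},\qquad H=2\kappa D .$$
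Clearly $D\le\lceil1/\varepsilon\rceil$.

A pair of arms is *exact* if its larger cost divided by its smaller cost is a fraction with denominator at most $D$. Let $\nu$ be one plus the largest number of exact pairs that contain a common arm. Then $\nu\le K$, and $\nu=1$ if all cost ratios are irrational.

We use a classical fact. Suppose that $\alpha\in[1,\kappa]$ is not a fraction with denominator at most $M$. Its *neighbours of order $M$* are the nearest such fractions $p/q<\alpha<P/Q$, in lowest terms. They satisfy
$$Pq-pQ=1,\qquad q+Q>M,\qquad q\le p\le\kappa q,\qquad P=\lceil\alpha Q\rceil\le2\kappa Q .$$
Their distance is $1/(qQ)$. It is at most $\varepsilon$ exactly when $M\ge D_\varepsilon(\alpha)$.

### 3.2 The Reserve Policy

Let $\rho_0=\max_ia_i/c_i$. Arm $j$ is a *contender* if $a_j+\varepsilon\ge\rho_0c_j$. Since $\rho_0\le\rho^*\le\rho_0+\varepsilon$, every densest arm is a contender, and every contender has $g_j\le2\kappa\varepsilon$.

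> **Algorithm 1 (reserve policy).** The inputs are a reserve $r\ge\kappa$ and a standard MAB policy $\pi$ on the contenders.
>
> 1. While the residual budget is at least $r+\kappa$, pull the arm $j$ that $\pi$ requests. If its reward is $X$, report $(X/c_j-\rho_0+\varepsilon)/(2\varepsilon)\in[0,1]$ to $\pi$.
> 2. Play a packing $n$ of the residual budget that maximises $a\cdot n$.

Let $m$ be the vector of pull counts in step 1, and let $b'=b-c\cdot m<2r$. Step 2 earns at least $\mathrm{OPT}(b')-\varepsilon b'$, because a packing of $b'$ has at most $b'$ pulls.

In the reported problem, arm $j$ has gap $g_j/(2\varepsilon c_j)$. Hence $\mathbf E[g\cdot m]\le2\kappa\varepsilon R_\pi$, where $R_\pi$ is the regret of $\pi$ on that problem over $\lfloor b\rfloor$ steps. Therefore
$$R\le2\kappa\varepsilon R_\pi+2\varepsilon r+\mathbf E[\gamma(b')]-\gamma(b).\tag{2}$$
For $\pi$ we take MOSS, whose regret over $T$ steps with at most $K$ arms and rewards in $[0,1]$ is at most $49\sqrt{KT}$ (Audibert and Bubeck, 2009).

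## 4 Performance Analysis

**Theorem 1 (Main result 1).** *For every cost vector, every $\varepsilon\in(0,1/2]$ and every $B\ge1$,*
$$\varepsilon\min\{B,\sqrt{KB}+D\}\ \lesssim\ W(B)\ \lesssim\ \varepsilon\min\{B,\sqrt{KB}+\nu D\}.$$
*Moreover, for every budget $b$ and all offsets, Algorithm 1 with MOSS and $r=4\kappa\nu H$ has regret at most $98\kappa\varepsilon\sqrt{Kb}+32\kappa^2\nu\varepsilon D$.*

The proof rests on four lemmas. The first two give the lower bound. The other two show that the reserve suffices to repair the packing. Put $\rho=1/(2\kappa)$, and call the offsets $a=\rho c$ *fair*.

**Lemma 2.** *We have $W(B)\gtrsim\varepsilon\min\{B,D\}$, even if rewards are known to be deterministic.*

**Lemma 3.** *With fair offsets, for every $b\ge1$ and every policy, there is an instance in which all $g_k\le\varepsilon$ and $\mathbf E[\ell_b(N)]\ge\varepsilon\min\{b,\sqrt{Kb}\}/(24\kappa)$.*

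**Lemma 4.** *Let $i\ne j$ and $b\ge2\kappa H$. Suppose that $\{i,j\}$ is not exact, or that $b$ is a multiple of $c_j$. Then some packing of $b$ uses only arms $i$ and $j$, has $n_j\le2H$, and wastes at most $\varepsilon H$.*

**Lemma 5.** *Let $r=4\kappa\nu H$. If $m$ is a vector of pull counts supported on the contenders and $b'=b-c\cdot m\ge r$, then $\gamma(b')\le\gamma(b)+2\varepsilon r$.*

**Proof of Lemma 2.** Fix two arms $i\ne j$, and a budget $b\ge c_j$ that is a multiple of $c_i$. A *trade* is a pair $(x,y)$ of positive integers with $yc_j\le xc_i\le b$. It gives up $x$ pulls of arm $i$ for $y$ pulls of arm $j$. Taking minima over all trades, put
$$s=\min\frac xy\in[1/\kappa,2\kappa],\qquad h=\min\,(x-sy+\varepsilon y)\ge\varepsilon .$$

*Step 1: some offsets have $V(b,a)\ge h/(8\kappa^2)$.* Let $\lambda=1/(4\kappa)$. Arm $i$ always pays $\lambda$. Arm $j$ pays $\lambda(s-\varepsilon/\kappa)$ in the *low* instance and $\lambda(s+\varepsilon/\kappa)$ in the *high* instance. All other arms pay $0$. Both instances are admissible when the offsets are the low rewards.

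In the low instance, a packing with $N_j\ge1$ defines the trade $(x,y)=(b/c_i-N_i,\,N_j)$. Compared with pulling only arm $i$, it loses
$$\lambda(x-sy+\varepsilon y/\kappa)\ge\lambda h/\kappa .$$

In the high instance, a packing with $N_j=0$ earns at most $\lambda b/c_i$. A trade with $x/y=s$ earns $\lambda\varepsilon y/\kappa\ge\lambda h/\kappa$ more than this.

The instances are indistinguishable until arm $j$ is pulled, so $P(N_j\ge1)$ is the same in both. The two regrets therefore sum to at least $\lambda h/\kappa$, which completes Step 1.

*Step 2: choosing $i$ and $j$.* Take a pair of arms whose ratio $\alpha\ge1$ attains $D$, and let $M=\min\{D-1,\lfloor B/\kappa\rfloor\}$. In each case below, $b$ is a multiple of $c_i$ in $[B,B+\kappa]$.

If $M=0$, then $\min\{B,D\}\le\kappa$. Let $i$ be the dearer arm and use $h\ge\varepsilon$.

Otherwise, let $p/q<\alpha<P/Q$ be the neighbours of order $M$. Since $M<D$, we have $qQ<1/\varepsilon$.

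- If $Q\ge q$, let $i$ be the cheaper arm. Then $(P,Q)$ is a trade, because $Pc_i$ is the least multiple of $c_i$ above $Qc_j$, and $Qc_j\le b$.
- If $q>Q$, let $i$ be the dearer arm. Then $(q,p)$ is a trade, because $pc_j\le qc_i\le b$. Rename $(Q,P,q,p)$ as $(p,q,P,Q)$.

In both cases $(P,Q)$ is now a trade, so $s\le P/Q$. We also have
$$\frac pq<\frac{c_j}{c_i},\qquad Pq-pQ=1,\qquad Q\ge\frac{M+1}2,\qquad qQ<\frac{2\kappa^2}\varepsilon .$$
Every trade has $x/y>p/q$, and so
$$q(xQ-yP)+y=Q(xq-yp)\ge Q .$$
If $y<Q$, this gives
$$x-sy\ \ge\ \frac{xQ-yP}{Q}\ \ge\ \frac{Q-y}{qQ}\ \ge\ \frac{\varepsilon(Q-y)}{2\kappa^2}.$$
If $y\ge Q$, then $x-sy+\varepsilon y\ge\varepsilon Q$. Hence $h\ge\varepsilon Q/(2\kappa^2)$. Finally, $2Q\ge M+1\ge\min\{D,B/\kappa\}$. ∎

**Proof of Lemma 3.** We adapt the usual change of measure (Auer et al., 2002). Let $\Delta=\frac16\min\{1,\sqrt{K/b}\}$. Under $P_0$, arm $k$ pays $\rho c_k+(\varepsilon c_k/\kappa)Z$, where $Z$ is Bernoulli with mean $1/2$. Under $P_j$, the Bernoulli mean of arm $j$ is raised to $1/2+\Delta$. In that instance all $g_k\le\varepsilon$, and
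$$\ell_b(N)\ge(\varepsilon\Delta/\kappa)(b-c_jN_j).$$

Choose $j$ with $\mathbf E_0[c_jN_j]\le b/K\le b/2$. By the chain rule, $\mathrm{KL}(P_0,P_j)\le4\Delta^2b/K\le1/9$. By Pinsker's inequality, the total variation distance is below $1/4$. Hence $\mathbf E_j[c_jN_j]\le3b/4$, and the lemma follows. ∎

**Proof of Lemma 4.** If the pair is exact, there are positive integers $u,v\le H$ with $uc_j=vc_i$. Start from $b/c_j$ pulls of arm $j$, and exchange $u$ of them for $v$ pulls of arm $i$ as often as possible.

Otherwise, let $\alpha\ge1$ be the pair's ratio, with neighbours $p/q<\alpha<P/Q$ of order $D$. Listing the cheaper arm first, put $z=(-P,Q)$ and $z'=(p,-q)$. These vectors are linearly independent. Both $P-\alpha Q$ and $\alpha q-p$ lie in $(0,\varepsilon D]$, so $c\cdot z$ and $c\cdot z'$ lie in $[-\varepsilon H/2,0)$.

Take the real vector $y$ with $y_j=H$ and $c\cdot y=b$. Then $y_i\ge H$. Write $y=tz+t'z'$, and put $n=\lceil t\rceil z+\lceil t'\rceil z'$. The waste of $n$ lies in $[0,\varepsilon H]$. In each coordinate, $z$ and $z'$ have opposite signs and magnitude at most $H$, so $n$ differs from $y$ by at most $H$. Thus $n\ge0$ and $n_j\le2H$. ∎

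**Proof of Lemma 5.** Let $i$ be a densest arm, and let $J$ be the set of other arms that do not form an exact pair with $i$. If some $j\in J$ has $g_j\le2\kappa\varepsilon$, then Lemma 4 gives $\gamma(b')\le2Hg_j+\varepsilon H\le2\varepsilon r$. So assume that $g_j>2\kappa\varepsilon$ throughout $J$. In particular, $J$ contains no contender.

For each $j\notin J\cup\{i\}$, choose a positive integer $u_j\le H$ such that $u_jc_j$ is a multiple of $c_i$. Among the optimal packings of $b$, let $n$ have the most pulls of arm $i$. Then its waste is below $c_i$, and $n_j<u_j$ for each such $j$.

If $J$ is non-empty, let $j$ minimise $g_j$ on $J$. By Lemma 4,
$$g_j\sum_{k\in J}n_k\le\gamma(b)\le2Hg_j+\varepsilon H\le3Hg_j .$$
So $n$ has at most $3H$ pulls in $J$.

For each contender $j\ne i$, choose $f_j\in\{0,\dots,u_j-1\}$ such that $u_j$ divides $m_j+f_j$. Let $f$ vanish elsewhere. Then $c\cdot(m+f)=tc_i$ for an integer $t$. With $e_i$ the $i$th unit vector, put
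$$n'=n+f-te_i .$$
We have $b'-c\cdot n'=b-c\cdot n$, and $n'$ has at most $(2\nu+1)H$ pulls outside arm $i$. Hence
$$c_in_i'\ge r-\kappa-\kappa(2\nu+1)H\ge0,$$
so $n'$ is a packing of $b'$. Its loss is $\gamma(b)+g\cdot f\le\gamma(b)+2\kappa\varepsilon\nu H$. ∎

**Proof of Theorem 1.** In Algorithm 1, either $b'=b$ or $b'\ge r$. Equation 2 and Lemma 5 therefore give $R\le2\kappa\varepsilon R_\pi+4\varepsilon r$, which is the stated guarantee. Playing step 2 alone has regret at most $\varepsilon b$. The better of these two policies gives the upper bound on $W(B)$.

If $B<2\kappa H$, then $B\lesssim D$, and Lemma 2 gives the lower bound. Otherwise, let $b\in[B,B+\kappa]$ be a multiple of $c_1$. In the instance of Lemma 3 we have $\gamma(b)\le3\varepsilon H$. Indeed, $\gamma(b)=0$ if arm 1 is densest, and otherwise Lemma 4 applies with $j=1$ and $i$ the densest arm. By Equation 1,
$$W(B)+3\varepsilon H\gtrsim\varepsilon\min\{B,\sqrt{KB}\}.$$
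Lemma 2 gives $W(B)\gtrsim\varepsilon D\gtrsim\varepsilon H$. The two inequalities together prove the lower bound. ∎

We next evaluate the theorem. The *irrationality exponent* of an irrational $\alpha$ is the supremum $\omega$ of those $\tau$ for which $|\alpha-p/q|\le q^{-\tau}$ has infinitely many solutions.

**Corollary 6.**

1. *Fix the costs and let $B\to\infty$. Then $\sup_\varepsilon W(B)/\varepsilon$ is $\Theta(\sqrt B)$ if all cost ratios are rational, and $\Theta(B)$ otherwise.*
2. *For costs $(1,\alpha)$ with $\alpha$ irrational, $\limsup_{\varepsilon\to0}\ln D/\ln(1/\varepsilon)=1-1/\omega$. For $\alpha=\sqrt2$, we have $W(B)=\Theta(\min\{\varepsilon B,\ \varepsilon\sqrt B+\sqrt\varepsilon\})$.*
3. *For costs $(1,1+\varepsilon)$ and $B=1/\varepsilon$, we have $W(B)=\Theta(1)$, although $\varepsilon\sqrt B=\sqrt\varepsilon$.*

**Proof of Corollary 6.** If all ratios are rational, then $D$ is bounded as $\varepsilon\to0$. An irrational ratio can only be bracketed by two distinct fractions, so it forces $D\ge\varepsilon^{-1/2}$. This proves part 1.

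For part 2, suppose that $|\alpha-p/q|\ge\sigma q^{-\tau}$ for some $\sigma>0$ and all fractions. The neighbours of order $D-1$ have denominators $u\le v$ with
$$v\ge D/2,\qquad uv<1/\varepsilon,\qquad \sigma u^{-\tau}\le1/(uv).$$
Eliminating $u$ gives $D=O(\varepsilon^{-(1-1/\tau)})$. This applies to every $\tau>\omega$, and to $\tau=2$ when $\alpha=\sqrt2$. If $\omega=\infty$, use $D\le\lceil1/\varepsilon\rceil$.

Conversely, suppose that $|\alpha-p/q|\le q^{-\tau}$, and take $\varepsilon=q^{-\tau}$. One of the bracketing fractions differs from $p/q$ and lies within $2\varepsilon$ of it. Hence $D\ge1/(2\varepsilon q)=\frac12\varepsilon^{-(1-1/\tau)}$.

For part 3, the upper bracketing fraction lies in $(1,1+2\varepsilon]$, so $D\ge1/(2\varepsilon)$. ∎

Part 3 shows that an additive constant is unavoidable in any bound that must hold for all costs and whose other terms are $O(\varepsilon\sqrt{KB})$.

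The instances of Lemma 2 make all but two arms worthless. With fair offsets every arm can help to repair a packing, and the answer depends on all the costs jointly. Let $\mathcal L$ be the closure of $\{c\cdot z:z\in\mathbb Z^K\}$. Let $G$ be the least positive integer such that every $x\in\mathcal L\cap[0,\kappa]$ admits a $z\in\mathbb Z^K$ with
$$\|z\|_1\le G,\qquad 0\le x-c\cdot z\le\varepsilon G .$$

**Theorem 7 (Main result 2).** *For every cost vector, every $\varepsilon\in(0,1/2]$ and every $B\ge6K\kappa^2G$,*
$$\sup_{b\in[B,B+\kappa]}V(b,\rho c)=\Theta\big(\varepsilon(\sqrt B+G)\big),$$
*with constants depending only on $K$ and $\kappa$. For $c_1=1$ and almost every $(c_2,\dots,c_K)\in[1,\infty)^{K-1}$, we have $G=\varepsilon^{-1/K+o(1)}$ as $\varepsilon\to0$.*

The key step is that if exploratory pulls are always cheap to repair, then $G$ is small. Read arm indices modulo $K$. Call $z\in\mathbb Z^K$ an *$i$-repair* if $c\cdot z\le0$, $z_{i+1}\ge1$, and $z_k\ge0$ for all $k\ne i$. Its *size* is $\|z\|_1+|c\cdot z|/\varepsilon\ge1$.

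**Lemma 8.** *If for every $i$ there is an $i$-repair $z^i$ of size at most $\Lambda$, then $G\le\lceil\kappa+K\Lambda\rceil$.*

**Proof of Lemma 8.** We use the maximum principle behind Taussky's (1949) theorem on diagonally dominant matrices. Suppose that $v\ne0$ is orthogonal to every $z^i$. After a change of sign, $\theta=\max_kv_k/c_k$ is positive. If arm $i$ attains this maximum, then
$$0=v\cdot z^i\le\theta\,c\cdot z^i\le0 .$$
Equality forces $c\cdot z^i=0$ and $v_{i+1}/c_{i+1}=\theta$. Going round the cycle gives $v=\theta c$. So the $z^i$ span either $\mathbb R^K$ or the hyperplane $c^\perp$.

Let $x\in\mathcal L\cap[0,\kappa]$ and $y=(x/c_1)e_1$. In the first case, put $z^0=0$. In the second case $c$ is proportional to an integer vector, so $x=c\cdot z^0$ for some $z^0\in\mathbb Z^K$. In both cases $y=z^0+\sum_{i=1}^Kt_iz^i$ with real $t_i$.

The integer vector $z=z^0+\sum_i\lceil t_i\rceil z^i$ then satisfies $\|z\|_1\le\kappa+K\Lambda$ and $0\le x-c\cdot z\le\varepsilon K\Lambda$. ∎

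**Proof of Theorem 7.** With fair offsets, all $g_k\le\kappa\varepsilon$. We first show that
$$\gamma(b)\le2K\kappa\varepsilon G\qquad\text{for all }b\in\mathcal L\text{ with }b\ge K\kappa G.\tag{3}$$
Let $j$ be a densest arm. Write $b=G\sum_kc_k+tc_j+x$, with an integer $t\ge0$ and $x\in\mathcal L\cap[0,\kappa]$. Choose $z$ for $x$ as in the definition of $G$. The packing $G(1,\dots,1)+z+te_j$ has at most $KG$ pulls outside arm $j$ and wastes at most $\varepsilon G$. This proves Equation 3.

*Upper bound.* Round $b$ down to $\mathcal L$, which does not change its packings. Run Algorithm 1 with $r=K\kappa G$. Then $b'\in\mathcal L$, and either $b'=b$ or $b'\ge r$. Equations 2 and 3 give the bound.

*Lower bound.* Choose $i$ so that the least size $\Lambda$ of an $i$-repair is as large as possible. By Lemma 8, $\Lambda\ge G/(K+\kappa+1)$. Let $b\in[B,B+\kappa]$ be a multiple of $c_i$, and let $\eta=\varepsilon/(2\kappa)$.

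We use two deterministic instances. In the low instance, arm $i$ has density $\rho+\eta$ and the others have density $\rho$. In the high instance, the density of arm $i+1$ is raised to $\rho+2\eta$.

In the low instance $\gamma(b)=0$. Suppose that a packing $N$ has $N_{i+1}\ge1$, spends $X$ outside arm $i$, and wastes $w$. Then $N-(b/c_i)e_i$ is an $i$-repair of size at most $2X+2w/\varepsilon$. The loss of $N$ is therefore at least
$$\eta X+\rho w\ge\varepsilon\Lambda/(4\kappa).$$

In the high instance, a packing with $N_{i+1}=0$ falls short of the optimum by at least $\eta b-2K\kappa\varepsilon G\ge\varepsilon G$, by Equation 3.

The probability of ever pulling arm $i+1$ is the same in both instances, so $V(b,\rho c)=\Omega(\varepsilon G)$. Lemma 3 and Equations 1 and 3 also give
$$V(b,\rho c)\ge\varepsilon\sqrt B/(24\kappa)-2K\kappa\varepsilon G .$$
Together these prove the lower bound.

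*Typical costs.* For almost all costs, $\mathcal L=\mathbb R$. Modulo 1, the numbers $c\cdot z$ with $\|z\|_1\le G$ take at most $(2G+1)^{K-1}$ values. Intervals of length $\varepsilon G$ starting at these values cover the circle, so $G=\Omega(\varepsilon^{-1/K})$.

For the converse, consider the lattice $\{(z_2,\dots,z_K,\,c\cdot z/\varepsilon):z\in\mathbb Z^K\}$. Its dual consists of the vectors $(p_2-qc_2,\dots,p_K-qc_K,\,\varepsilon q)$ with integers $p_k,q$. By the Borel–Cantelli lemma, for almost every $c$ and every $\delta>0$ there is a $\sigma>0$ with
$$\max_k|p_k-qc_k|\ge\sigma|q|^{-1/(K-1)-\delta}\qquad\text{whenever }q\ne0.$$
So every non-zero dual vector has length at least $\varepsilon^{1/K+o(1)}$.

The covering radius of a lattice in $\mathbb R^K$, multiplied by the shortest non-zero length in its dual, is at most $K/2$ (Banaszczyk, 1993). Our lattice thus has covering radius $L\le\varepsilon^{-1/K+o(1)}$. A lattice point within distance $L$ of $(0,\dots,0,x/\varepsilon-L)$ has $0\le x-c\cdot z\le2\varepsilon L$ and $\|z\|_1=O(L+1)$. Hence $G=O(L+1)$. ∎

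**Remark.** The factor $\nu$ cannot be dropped from Theorem 1. Take a large $t\ge K^2$, primes $p_1<\dots<p_K$ in $[t,2t]$, costs $c_j=p_K/p_j$, and the budget $b=Kp_K$. Then $\kappa\le2$ and $\sqrt{Kb}+D=O(t)$.

Use the low instance above with $i=1$, and take $\varepsilon$ so small that any positive waste loses more than $\eta b$. In a packing without waste, $p_j$ divides $n_j$ for every $j$. So the loss is at least $\eta p_K$ times the number of other arms pulled.

If each other arm is pulled with probability at least $1/2$, the regret is at least $\eta b/4$. Otherwise, raising a neglected arm to density $\rho+2\eta$ gives regret at least $\eta b/2$. Thus $W(b)=\Omega(\varepsilon Kt)$.

## 5 Performance Evaluation

Algorithm 1 solves one knapsack problem, at the end. We now evaluate, analytically, the effect of solving one greedily at every step.

After pulling each arm once, both policies of Tran-Thanh et al. (2012) rank the arms at step $t$ by the index
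$$\big(\hat\mu_i+\beta\sqrt{2\ln t/n_i}\,\big)/c_i ,$$
where $n_i$ is the arm's pull count and $\hat\mu_i$ its average reward. Fractional KUBE pulls the top arm. KUBE fills the residual budget $B_t$ greedily, taking as many copies as fit of each arm in index order. It then pulls a uniformly random item of this *plan*. The original policies have $\beta=1$, while $\beta=\varepsilon$ adapts them to narrow rewards.

**Theorem 9 (Main result 3).** *Fix an instance and $\beta\ge\varepsilon$, and let $C=\sum_{g_j>0}2\beta^2/g_j$. As the budget $B\to\infty$,*
$$R(\text{fractional KUBE})=(C+o(1))\ln B,\qquad R(\text{KUBE})\ge(C-o(1))\ln B .$$
*For costs $(2,3,1)$, deterministic rewards $(\frac13,\frac12,0)$ and integer budgets, we have $C=12\beta^2$ and*
$$R(\text{KUBE})\ge\left(C+\tfrac1{198}-o(1)\right)\ln B .$$

With $\beta=\varepsilon$, the ratio of the two leading constants in this example is $\Omega(\varepsilon^{-2})$.

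**Proof of Theorem 9.** *Upper bound for fractional KUBE.* This is the standard argument for upper confidence bounds. The initial pulls and the last $\kappa$ units of budget lose $O(1)$. At any other step, an arm $j$ with $g_j>0$ is pulled only if a fixed densest arm has index below $\rho^*$, or if
$$\hat\mu_j+\beta\sqrt{2\ln B/n_j}\ge\mu_j+g_j .$$
By Hoeffding's inequality and a union bound, the first event has probability at most $t^{-3}$. Fix $\delta\in(0,1)$. For each sample size $n\ge2\beta^2\ln B/((1-\delta)g_j)^2$, the second event has probability at most $e^{-2n\delta^2g_j^2}$. Summing, and letting $\delta\to0$, gives $\mathbf E[N_j]\le(2\beta^2+o(1))\ln B/g_j^2$. Equation 1 gives the bound.

*Lower bound for both policies.* There are $\Omega(B)$ steps with $B/2<B_t\le2B/3$, and each has $t=\Omega(B)$. At each of them, the top arm is pulled with probability $1-O(1/B)$. So, with probability $1-o(1)$, some arm is both top and pulled at $\Omega(B)$ of these steps. At the last such step its index is at most $\rho^*+o(1)$, by the strong law of large numbers. At that step every arm $j$ satisfies
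$$\hat\mu_j+\beta\sqrt{2\ln t/n_j}\le\mu_j+g_j+o(1).$$
This forces $n_j\to\infty$, and hence $\hat\mu_j\to\mu_j$. It follows that each arm with $g_j>0$ is pulled at least $(2\beta^2-o(1))\ln B/g_j^2$ times in expectation *while $B_t>B/2$*. Equation 1 gives the bound.

*The example.* Here $g=(0,0,\frac16)$. It remains to show that KUBE pulls arm 3 at least $(\frac1{33}-o(1))\ln B$ times in expectation while $B_t\le B/2$. We consider steps after the initial phase with $B_t\ge3$.

Arm 3 can be top only if $n_3<E:=72\beta^2\ln B$, and it is then pulled. So it is top at most $E$ times.

Put $u=4n_1-9n_2$. Arm 1 outranks arm 2 if $u<0$, and arm 2 outranks arm 1 if $u>0$. Arm 2 is pulled only when it is top, so $u\ge-9$ throughout.

Consider the potential
$$v=u+4\cdot\mathbf 1\{B_t\equiv2\bmod3\},$$
which starts below $0$. It changes as follows.

- If arm 1 is top, then $v\le8$ after the step.
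- If arm 2 is top and is pulled, then $v$ falls by 9.
- If arm 2 is top and another arm is pulled, then $v$ does not rise. Indeed, arm 1 is in the plan only when $B_t\equiv2\pmod3$, and arm 3 only when $B_t\not\equiv0\pmod3$.
- If arm 3 is top, then $v$ rises by at most 4.

So $\max\{v-8,0\}$ rises by at most $4E$ in total. At most $4E$ pulls of arm 2 are therefore made with $v>8$. Call these pulls *irregular*.

Call a step *exposed* if its plan contains arm 3. We claim that any 11 consecutive steps with no irregular pull include an exposed step.

Suppose not. Then only arms 1 and 2 are pulled. Since $u\ge-9$, a run of pulls of arm 1 includes at most three at which arm 1 is top. A pull of arm 1 while arm 2 is top leaves $u>0$ and a budget divisible by 3, so arm 2 comes next. Runs of arm 1 thus have length at most four, and the first ten steps contain at least two pulls of arm 2.

Take two successive such pulls. After each we have $u\le v\le-1$, so arm 1 is top. The residual budget must then be even, or the step would be exposed. But these two residual budgets differ by 3 plus a multiple of 2. This contradiction proves the claim.

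KUBE spends the whole budget. Divide its steps into blocks of 11, counting back from the end. In block $k$ we have $B_t\le33k$. All but at most $4E$ of the blocks with $2\le k\le B/66$ contain an exposed step. So, on every run,
$$\sum_{t\text{ exposed},\ B_t\le B/2}\frac1{B_t}\ \ge\sum_{4E+2\le k\le B/66}\frac1{33k}=\left(\tfrac1{33}-o(1)\right)\ln B .$$
A plan has at most $B_t$ items, so an exposed step pulls arm 3 with conditional probability at least $1/B_t$. Taking expectations completes the proof. ∎

## 6 Conclusions

We have shown that the integer structure of the budget-limited MAB has a price. When rewards lie in known intervals of length $\varepsilon$, the worst-case regret contains an arithmetic term of order $\varepsilon\min\{B,D\}$ that no policy can avoid. For fixed $K$ and $\kappa$, it suffices to learn with a standard policy and keep a reserve for one final knapsack problem, or to skip learning when the budget is small. In contrast, KUBE's greedy knapsack step never improves its leading constant and can make it worse.

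Our lower bounds use budgets that are multiples of a cost, and the minimax regret at each individual budget remains open. So does the exact dependence on $K$ when many pairs of arms are exact, where the two sides of Theorem 1 differ by up to the factor $\nu$.
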